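# Short Lists of Homotopy Classes and their Application to Multi-robot Path Planning with Short-Range Pairwise Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— Point robots in a polygon with holes must reach their goals with least total length, under time-dependent upper bounds on their speeds and on their pairwise shortest-path distances. The joint state space is exponential in the number of robots, and the number of homotopy classes is exponential in the number of obstacles. We show how to avoid both exponentials when the bounds are below σ/2, where σ is the length of the shortest loop around an obstacle. For a team with a fixed connected communication graph, and range plus step length below σ/2, we compute a polynomial list of homotopy classes that contains a global optimum. Single-robot replanning under slowly growing quadratic penalties then solves the problem to error ε in cost and constraints, in time polynomial in the numbers of robots, polygon vertices and time steps and in 1/ε. With time-independent bounds the optimum is found exactly. For a general mission of size M the list has M^{O(κ)} classes, where κ is the order of a given decomposition of the constraints. For groups of small diameter, κ is governed by how the groups start, merge, split and finish, whatever the number of robots in them. The exponent O(κ) is optimal under the Exponential Time Hypothesis, and the problem for connected teams is NP-hard as soon as the constant 1/2 is increased.**

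## I. Introduction

Bhattacharya, Kumar and Likhachev [1] proposed to plan for robots coupled by distance constraints by letting one robot replan at a time while the penalties on violated constraints slowly grow. Their aim was a global optimum without a search of the joint state space. Their optimality theorem assumes that special directions for increasing the weights exist at every iteration. Among obstacles they also block homotopy classes and restart, with no bound on the number of restarts. This leaves the central question open: can a global optimum be reached at a cost polynomial in both the team and the environment?

Much of the later evidence is negative. Planning for a team that must stay connected is PSPACE-complete on general graphs [15], and on subgraphs of three-dimensional grids with range-based communication [5]. Exact parameterized algorithms are known for tree-like environments [9]. Homotopy-aware planners [2, 12] distinguish classes and search through them, but even one robot can have exponentially many. For two tethered robots, Teshnizi and Shell [16] proved that the cable length is convex along taut motions, and found an optimum by A* search over cable configurations. We know of no earlier algorithm for the problem of [1] that is globally optimal and polynomial in both robots and obstacles, even for a permanently connected team.

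In this paper we give such an algorithm, up to a prescribed error, for connected teams whose ranges and steps are short compared with the obstacles. We also extend it to missions whose links change, with an exponent that depends on the pattern of the links and not on the number of robots. The main step is an exchange argument that acts on all trajectories at once. A long detour can be replaced by one of polynomially many standard routes, through a map that increases no distance. Thus every speed and range constraint survives, however these vary in time. We then prove that a variant of the iteration of [1] solves each class, with all weights increased uniformly. Finally we prove matching hardness results.

Several ingredients are classical. Triangulated universal covers and hourglasses come from shortest-path algorithms [10, 11], and the convexity within a class is that of CAT(0) spaces [3]. Listing few topological types and solving each one is the strategy of Schrijver for disjoint paths [14], and of Chambers et al. for a leash between two given curves [6]. Our descent estimate resembles the analysis of block-coordinate Frank–Wolfe methods [13]. The conjugacy argument in Section V-A is similar to one of Wrochna [17].

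## II. Problem Definition

### A. The Optimization Problem

Let $X$ be a polygon with holes, with $n$ vertices and disjoint simple boundary curves. Let $d$ be the shortest-path distance in $X$. There are $N$ robots and times $0,\dots,T$.

A *mission* is described by a graph $K$ on the pairs $(i,t)$. A *motion edge* joins $(i,t)$ to $(i,t+1)$. A *link* joins $(i,t)$ to $(j,t)$ whenever these robots are constrained at time $t$. Each edge $e$ has a bound $b_e\ge 0$, which is a speed limit or a range. The vertices with $t=0$ or $t=T$ are *pinned* to given starts and goals.

A *plan* $\pi$ places every vertex of $K$ in $X$, respecting the pins. The problem is

$$\min_\pi \sum_{\text{motion edges } uw} d(\pi_u,\pi_w)\quad\text{subject to}\quad d(\pi_u,\pi_w)\le b_{uw}\ \text{ for all edges } uw. \tag{1}$$

Its value is $\mathrm{OPT}$, which is $\infty$ if no plan is feasible. A plan is *$\varepsilon$-feasible* if it exceeds no bound by more than $\varepsilon$. We write $m$ for the number of edges of $K$, and $M=n+N+T$.

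### B. Problem Assumptions

1. The robots are points and may coincide. As in the planner of [1], collision avoidance is not among the constraints.
2. Let $\sigma$ be the length of the shortest non-contractible loop in $X$. All bounds are at most a given number $\ell$ with $0<\ell<\sigma/2$. The accuracy satisfies $0<\varepsilon\le\ell$.
3. In our upper bounds, arithmetic operations and square roots have unit cost.

## III. The Algorithm

Let $\mathrm{pr}:\tilde X\to X$ be the universal cover, $\tilde d$ its path metric and $\Gamma$ its group of deck transformations.

A *class* $H$ consists of a lift of each pinned point and a *twist* $\gamma_e\in\Gamma$ for each edge $e=uw$, taken with a fixed orientation. A *lifted plan* $x$ in $H$ places the vertices of $K$ in $\tilde X$, respecting the lifted pins. The length of $e$ is
$$L_e(x)=\tilde d(x_u,\gamma_e x_w).$$
Feasibility and the cost $c(x)$ are defined by these lengths. Projection gives a plan in $X$ in which no edge is longer.

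Translating a variable $x_u$ by an element of $\Gamma$, and adjusting its pin and incident twists, gives an equivalent class. The motion edges form a forest, so we may make their twists trivial. Robot $i$ then travels in $\tilde X$ from a point $s_i$ to a point $z_i$. If $H$ has a feasible lifted plan, then
$$\tilde d(s_i,z_i)\le T\ell,\qquad \tilde d(s_i,\gamma_e s_j)\le(2T+1)\ell \tag{2}$$
for every robot $i$ and every link $e$ from robot $i$ to robot $j$.

Define
$$\Omega(x)=\sum_e\big(L_e(x)-b_e\big)_+^2,\qquad F_W=c+W\Omega,$$
$$U=2NT\ell,\qquad D=4U,\qquad \theta=\frac{\varepsilon^2}{72\,mNUD^2},\qquad k_{\max}=\Big\lceil \frac{U}{\theta\varepsilon^2}\Big\rceil .$$

The algorithm builds the list of classes in Theorem 1 and runs the procedure of Figure 1 on each. It outputs the projection of the cheapest plan returned. If none is returned, it reports that the mission is infeasible.

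```
procedure Replan(H)
1  if H violates (2), return nothing;
2  x^0: every robot follows its geodesic at constant speed;
3  for k = 0, ..., k_max - 1
4     set W = (k+1)θ;
5     each robot, with the others fixed, finds a trajectory that minimizes
      F_W to within U/(k+1) and is no worse than its current one;
6     the robot attaining the least value adopts it, giving x^(k+1);
7     if F_W(x^(k+1)) > U, return nothing;
8  return x^(k_max)
```
Fig. 1. Replanning within one class.

This differs from the distance-constrained planner of [1] in three ways. The penalties are squared, all weights grow equally, and the robot with the best improvement moves. Line 5 is a shortest-path search in the time-expanded roadmap of one robot.

## IV. Theoretical Analysis

### A. Notations and preliminaries

Triangulate $X$ by diagonals. The dual graph is homotopy equivalent to $X$, and the dual graph of the lifted triangulation is a tree. For a subtree $S$, let $|S|$ be the union of its closed triangles.

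For triangles $A,B$ of $\tilde X$, the *corridor* $\langle A,B\rangle$ is the projection of the tree path from $A$ to $B$. Corridors are multiplied by concatenating and cancelling backtracks, so $\langle A,B\rangle\langle B,C\rangle=\langle A,C\rangle$. They are invariant under $\Gamma$. The triangle $A$ and the corridor $\langle A,B\rangle$ determine $B$.

We use the following facts.

i. $\tilde X$ is a proper CAT(0) space [3, Ch. II.5]. Hence geodesics $[x,y]$ are unique and depend continuously on their ends, and local geodesics are geodesics. The distance between two constant-speed geodesics is a convex function of time. Nearest-point projection onto a closed convex set is 1-Lipschitz. In any quadrilateral, the squares of the two diagonals sum to at most the squares of the four sides [3, Chs. II.1–II.2].

ii. Geodesics are straight except at vertices. The directions at a vertex form an interval of length less than $2\pi$. A path through the vertex is locally geodesic exactly when its two directions there are at least $\pi$ apart. It *bends* if they are more than $\pi$ apart. We say that $x$ *sees* $y$ if $[x,y]$ has no bend.

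iii. Each diagonal of the triangulation is a geodesic that separates $\tilde X$. Hence $|S|$ is convex, and a geodesic from $A$ to $B$ meets every triangle and diagonal on the tree path from $A$ to $B$.

iv. We have $\tilde d(x,\gamma x)\ge\sigma$ for $\gamma\ne1$. Hence a geodesic shorter than $\sigma/2$ projects to the unique shortest path between its ends. Moreover, suppose that
$$\tilde d(x,\gamma y)+\tilde d(x,x')+\tilde d(x',\gamma'y')+\tilde d(y,y')<\sigma .$$
Then $\tilde d(\gamma y,\gamma'y)<\sigma$, so $\gamma=\gamma'$. The four terms are then the sides of a quadrilateral, and each is less than $\sigma/2$.

v. If a geodesic from $A$ to $B$ projects to a shortest path, then $\langle A,B\rangle$ has $O(n)$ triangles. Indeed, a shortest path stays in a triangle between any two visits to it, so its lift meets only one lift of that triangle.

### B. Theorems

We draw each edge of a feasible plan as its unique shortest path. A closed walk in $K$ is *short* if its bounds sum to less than $\sigma$. Every feasible plan draws a short walk as a contractible loop.

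**Definition 1:** [*Decomposition*] A decomposition of a mission is a set of *cut edges*, partitioned into *bundles*. The components of $K$ without the cut edges are the *pieces*. We require two conditions.

(D1) Every feasible plan draws every closed walk within a piece as a contractible loop.

(D2) Each bundle has a *leading edge* $uw$. For each of its other edges $u'w'$, suitably oriented, there are walks from $u$ to $u'$ and from $w$ to $w'$ that avoid cut edges and form a short closed walk with these two edges.

A *formation* is a component of the graph formed by the pinned vertices and the uncut edges between them. The *order* $\kappa$ is the number of formations plus the number of bundles.

Condition (D1) holds whenever the closed walks of each piece can be contracted across short walks. Every mission has a decomposition, since each edge can be its own bundle. Section V constructs decompositions of small order.

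**Theorem 1:** [*A Short List of Classes*] Under the Problem Assumptions, given a decomposition of order $\kappa$, one can compute in time $M^{O(\kappa)}$ a list of $M^{O(\kappa)}$ classes with the following property. For every feasible plan $\pi$, some listed class has a lifted plan $x$ with
$$L_{uw}(x)\le d(\pi_u,\pi_w)\quad\text{for every edge } uw .$$

*Proof:* See Appendix A. ■

The comparison holds edge by edge. The same list therefore contains an optimum for every objective that is continuous and nondecreasing in the edge lengths, such as energy or the length of the longest trajectory.

**Theorem 2:** [*Convergence within a Class*] Under the Problem Assumptions, Replan$(H)$ runs in time polynomial in $M$, $\ell/\varepsilon$ and the length of the description of $H$. Any plan it returns is $\varepsilon$-feasible. If $H$ has a feasible lifted plan of cost $c^*$, then it does return a plan, and at every iteration
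$$F_{k\theta}(x^k)\le c^*+\varepsilon. \tag{3}$$

*Proof:* See Appendix B. ■

Thus a small constant increment of the weights controls the error throughout the run. No special step direction is needed.

**Theorem 3:** [*Global Optimality*] Under the Problem Assumptions, given a decomposition of order $\kappa$, the algorithm runs in time $M^{O(\kappa)}(\ell/\varepsilon)^{O(1)}$. It either correctly reports infeasibility or outputs an $\varepsilon$-feasible plan of cost at most $\mathrm{OPT}+\varepsilon$.

*Proof:* If the mission is feasible, it has an optimal plan by compactness. Theorem 1 gives a listed class with a feasible lifted plan of cost at most $\mathrm{OPT}$. Apply Theorem 2 to every listed class, and recall that projection lengthens no edge. ■

**Definition 2:** [*Connected Team*] A mission is a connected team if its links at every time $0,\dots,T$ are the edges of one fixed connected graph $G$ on the robots. The bounds may depend on the edge and on the time. We write $r$ for the largest range and $v$ for the largest speed limit.

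Section V-A shows that connected teams are solvable in polynomial time when $r+v<\sigma/2$. Neither this threshold nor the exponent in Theorem 3 can be improved.

**Theorem 4:** [*Sharpness*] Consider the task of distinguishing feasible missions with rational data from those that have no $\varepsilon$-feasible plan.

(a) Under the Exponential Time Hypothesis (ETH), it cannot be done in time $f(\kappa)(M\ell/\varepsilon)^{o(\kappa)}$ for any computable $f$. This holds under Assumptions 1 and 2, with a given decomposition that has no cut edges.

(b) Drop the requirement $\ell<\sigma/2$, and fix any $\alpha>0$. The task is NP-hard for connected teams with $r+v<(\tfrac12+\alpha)\sigma$, with $\ell/\varepsilon$ polynomial in $M$.

*Proof:* See Appendix C. ■

## V. Results

### A. A connected team

**Corollary 1:** For a connected team with $r+v<\sigma/2$, a list with the property in Theorem 1 can be computed in time $M^{O(1)}$. Hence the guarantee of Theorem 3 is attained in time $(M\ell/\varepsilon)^{O(1)}$. If the bounds do not depend on time, an exactly feasible optimal plan, when one exists, can be computed in time $M^{O(1)}$.

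*Proof:* Choose a spanning tree $G_0$ of $G$. Lift the starts along the shortest paths of the edges of $G_0$. This defines a twist $\gamma_{ij}$ on each edge of $G$, trivial on $G_0$. Lift the goals in the same way, to points $z_i$ with twists $\gamma'_{ij}$. Choose $z_1$ within $O(n)$ triangles of $s_1$.

Lift the trajectories of a feasible plan from the lifted starts. Since $2r+2v<\sigma$, fact iv shows that the twist of link $ij$ is $\gamma_{ij}$ at all times. The trajectories therefore end at the points $gz_i$ for a single $g\in\Gamma$, and
$$\gamma_{ij}=g\gamma'_{ij}g^{-1}\quad\text{for all edges } ij \text{ of } G.$$

If every $\gamma_{ij}$ is trivial, every feasible plan lifts as a whole. Then $K$ is one piece with at most two formations, and Theorem 1 applies with $\kappa\le2$.

Otherwise fix an edge with $\gamma_{ij}\neq1$. The group $\Gamma$ is free, with a basis given by a spanning tree of the dual graph. If $\gamma_{ij}$ and $\gamma'_{ij}$ are not conjugate, the mission is infeasible. If they are, cyclic reduction writes them as $a w^q a^{-1}$ and $b w^q b^{-1}$, where $w$ is cyclically reduced and is not a proper power. The solutions are $g=aw^hb^{-1}$ with $h\in\mathbb Z$. By fact v, applied to the steps of robot 1, $g$ has word length $O(nT)$. This leaves polynomially many values of $h$, and each determines a class.

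Finally, suppose that the bounds are constant in time. If a class has a feasible lifted plan, then $x^0$ obeys the speed limits, and obeys the ranges at times $0$ and $T$. By convexity it obeys them at all times. It also minimizes the length of every trajectory in the class. So the cheapest feasible $x^0$ over the list projects to an optimum. ∎

### B. Groups that merge and split

Call a component of the link graph at time $t$ a *group*. Form a directed graph whose nodes are the groups at all times, with an arc between groups at consecutive times that share a robot. This is a discrete version of the grouping structure of [4].

An *event* is a node that does not have exactly one incoming and one outgoing arc. A *leg* is a directed path between two events with no event in its interior.

**Corollary 2:** Let $4\rho<\sigma$. Suppose that every bound is at most $\rho$, and that any two robots in a group are joined by a chain of links of total range at most $\rho$. If there are $L$ legs, the guarantee of Theorem 3 is attained in time $M^{O(L)}(\ell/\varepsilon)^{O(1)}$.

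*Proof:* Any two motion edges belonging to one arc lie on a closed walk of total bound at most $4\rho$. Choose one arc in each leg and make its motion edges a bundle. Then (D2) holds, and the remaining arcs form a forest.

Within a group, fix a robot and a chain from it to every other robot. Each link closes a walk of total bound at most $3\rho$ with two of these chains. So in any feasible plan the group lifts to $\tilde X$. By fact iv, all motion edges of an arc have the same twist. The lifts of the groups can therefore be matched along the forest, which proves (D1).

There are at most $2L$ initial and final groups, so $\kappa\le3L$. ∎

Neither the sizes of the groups nor the durations of their meetings enter the exponent.

## VI. Conclusion

For short-range distance constraints in the plane, globally optimal planning to a prescribed error reduces to $M^{O(\kappa)}(\ell/\varepsilon)^{O(1)}$ single-robot searches. For a connected team with $r+v<\sigma/2$, polynomially many searches suffice. The exponent and the threshold are both tight under standard complexity assumptions.

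The polynomials have high degree, and we report no experiments. We do not know whether the dependence on the accuracy can be made polynomial in $\log(\ell/\varepsilon)$. Nor do we know whether the number of bundles can be replaced by the rank of the fundamental group of $K$ with its short walks filled in.

## VII. Appendix

### A. Proof of Theorem 1

Call $\langle A,B\rangle$ *straight* if a point of $A$ sees a point of $B$.

**Lemma 1:** A set of $O(n^4)$ corridors containing all straight corridors can be listed in polynomial time.

*Proof:* By fact iii, some line in the plane meets all the diagonals crossed by a given straight corridor. Translate and then rotate this line, passing over no vertex, until it contains two vertices of $X$. It still meets those closed diagonals.

For a fixed line, the dual edges of the diagonals it meets form a forest. Otherwise take a cycle, choose a point of the line on each of its diagonals, and join consecutive points within their common triangle. The resulting loop is homotopic to the cycle. It lies in a segment contained in $X$, so it is contractible, which is a contradiction.

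There are $O(n^2)$ lines through two vertices, and each forest has $O(n^2)$ paths. List them all. ∎

Assign a containing triangle to each vertex of $X$ and to each pinned point. Every lift $a$ of such a point then has an assigned lifted triangle $\Delta(a)$. Fix a shortest path between every two vertices of $X$.

We may assume that the edges between pinned vertices obey their bounds, since otherwise the empty list suffices. Lifting these edges along a spanning tree of a formation determines a lift of the formation, unique up to $\Gamma$. Its assigned triangles span a *formation subtree*, in which we fix a root. By fact v, the formation subtrees have $O(nN)$ triangles in total.

The following corridors and their reverses are *elementary*:

- those listed in Lemma 1;
- $\langle\Delta(a),\Delta(b)\rangle$, where $[a,b]$ is a lift of one of the fixed shortest paths;
- those from the root of a formation subtree to any of its triangles.

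There are $O(n^4+nN)$ of them, each of polynomial length. Call a corridor *cheap* if it is a product of at most three elementary corridors.

If a point of $A$ and a point of $B$ are less than $\sigma/2$ apart, then $\langle A,B\rangle$ is cheap. Indeed, either their geodesic is straight, or it splits at its first and last bends into two straight parts and a middle part. By fact iv, the middle part is a lift of a fixed shortest path.

**Lemma 2:** [*Rerouting*] For any triangles $A,B$ of $\tilde X$ there are $\gamma\in\Gamma$ and a 1-Lipschitz map $f:\tilde X\to\tilde X$ such that $f$ is the identity on $A$, $f=\gamma$ on $B$, and $\langle A,\gamma B\rangle$ is cheap.

*Proof:* We first prove the form of the hourglass property that we need.

*Claim. Let $P$ be a triangle, and let $Q$ be a compact connected set of which no point sees a point of $P$. Then some vertex sees a point of $P$ and lies on every geodesic from $Q$ to $P$.*

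Call a point $z$ *wide* if the geodesics from $z$ to $P\setminus\{z\}$ do not all start in the same direction. Points of $P$ are wide.

A wide point sees a point of $P$. This is clear if $z\in P$. Otherwise the initial directions form a nondegenerate arc, because $P$ is connected. Only finitely many vertices lie within a bounded distance of $z$, so one of these geodesics has no vertex in its interior.

For $y\in Q$, the geodesics from $y$ to $P$ have a maximal common initial part $[y,a]$. The point $a$ is wide, since otherwise they would share a further segment. Hence $a\ne y$. The geodesics branch at $a$, so $a$ is a vertex.

For a wide vertex $a$, let $Q_a$ be the set of $y\in Q$ whose geodesics to $P$ all contain $a$. These sets are closed and cover $Q$, and only finitely many are nonempty. They are also disjoint. Indeed, if $y\in Q_a\cap Q_{a'}$ with $a'$ nearer to $y$, then every geodesic from $a'$ to $P$ passes through $a$, so $a'$ is not wide. Since $Q$ is connected, it equals one $Q_a$. This proves the claim.

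If a point of $A$ sees a point of $B$, take $f$ to be the identity. Otherwise apply the claim with $P=A$ and $Q=B$, obtaining a vertex $a$. If $a$ sees a point of $B$, then $\langle A,\Delta(a)\rangle$ and $\langle\Delta(a),B\rangle$ are straight, and the identity works again.

In the remaining case apply the claim with $P=B$ and $Q=\{a\}$. We obtain a vertex $b\neq a$ that sees a point of $B$. Every geodesic from $A$ to $B$ passes through $a$ and then $b$. Thus
$$A\subset Y_a=\{x: a\in[x,b]\},\qquad B\subset Y_b=\{y:b\in[a,y]\}.$$

The closed set $Y_a$ is convex. To see this, let $w\subset Y_a$ be the maximal straight continuation of $[b,a]$ beyond $a$, possibly just $\{a\}$. If $x\in Y_a\setminus w$, then $[b,x]$ bends at a vertex $o\in[a,x)$. For $x'$ near $x$, the directions from $o$ to $b$ and to $x'$ are still more than $\pi$ apart. So $[b,x']$ contains $o$, and hence contains $a$. Thus the boundary of $Y_a$ in $\tilde X$ lies in $w$. A geodesic leaving and re-entering $Y_a$ would do so at two points of $w$, which is impossible because $w$ is a geodesic segment. The same argument applies to $Y_b$.

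For $x\in Y_a$ and $y\in Y_b$, the concatenation of $[x,a]$, $[a,b]$ and $[b,y]$ is locally geodesic, and so is geodesic. Hence $Y=Y_a\cup[a,b]\cup Y_b$ is closed and convex. Its three parts meet only at $a$ and at $b$.

Lift the fixed shortest path from $\mathrm{pr}(a)$ to $\mathrm{pr}(b)$, starting at $a$. It ends at some $\gamma b$, and it is no longer than $[a,b]$. Define $f$ to be the identity on $Y_a$, the constant-speed map from $[a,b]$ onto this lift, and $\gamma$ on $Y_b$. This map is 1-Lipschitz on each part, and therefore on $Y$. Extend it to $\tilde X$ by first projecting onto $Y$. Finally,
$$\langle A,\gamma B\rangle=\langle A,\Delta(a)\rangle\,\langle\Delta(a),\Delta(\gamma b)\rangle\,\langle\Delta(b),B\rangle$$
is cheap. ∎

**Lemma 3:** [*Simultaneous Rerouting*] Let $S_1,\dots,S_q$ be finite subtrees with roots $R_1,\dots,R_q$. Suppose that $\langle R_a,A\rangle$ is cheap for all $a$ and all $A\in S_a$. Then there is a 1-Lipschitz map $\Phi:\tilde X\to\tilde X$ with two properties.

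- On each $|S_a|$ it equals a deck transformation $g_a$.
- Some sequence of at most $60q$ elementary corridors, followed from $g_1R_1$, has every $g_aR_a$ among its stopping triangles.

*Proof:* Let $S$ be the smallest subtree containing all the $S_a$. Call a triangle of $S$ *kept* if it belongs to some $S_a$ or has degree at least three in $S$. All leaves are kept.

The edges of $S$ that lie in no $S_a$ split into *ribbons*, which are paths with kept ends and no kept interior triangle. Contract each component of $\bigcup_aS_a$ to a node. The ribbons become the edges of a tree with at most $q$ nodes of degree below three. So there are fewer than $2q$ ribbons.

Define a map $|S|\to X$ as follows. On kept triangles it is $\mathrm{pr}$. On the triangles of a ribbon with ends $A,B$ it is $\mathrm{pr}\circ f$, with $f$ from Lemma 2. The two definitions agree on $A$ and $B$. The space $|S|$ consists of its triangles glued along the edges of $S$, so the map is continuous. It increases the length of no polygonal path.

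Since $|S|$ is convex, and thus simply connected, the map lifts to a 1-Lipschitz map $|S|\to\tilde X$. Precompose with the projection onto $|S|$ to obtain $\Phi$.

By uniqueness of lifts, $\Phi$ equals a deck transformation on each $|S_a|$ and on each kept triangle. On each ribbon it equals $f$ followed by a deck transformation. So the images of the two ends of a ribbon are joined by a cheap corridor.

Form an auxiliary graph on the roots and the ends of ribbons. Join the two ends of each ribbon. Join $R_a$ to each ribbon end in $S_a$. Join $R_a$ to $R_b$ when $S_a$ and $S_b$ share a triangle. This graph is connected and has at most $5q$ nodes. The images under $\Phi$ of adjacent nodes are joined by a product of at most six elementary corridors. A walk around a spanning tree has at most $10q$ steps, and gives the required sequence. ∎

*Proof of the theorem.* Let $\pi$ be feasible. By (D1), each piece lifts. This gives points $x_u$ with $\tilde d(x_u,x_w)=d(\pi_u,\pi_w)$ on every uncut edge. For each cut edge $e=uw$, choose $\gamma_e$ with $\tilde d(x_u,\gamma_ex_w)=d(\pi_u,\pi_w)$.

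By (D2) and fact iv, all edges of a bundle have the same twist. Moreover, if $uw$ is its leading edge and $u'w'$ is another of its edges, then $\tilde d(x_u,x_{u'})$ and $\tilde d(x_w,x_{w'})$ are less than $\sigma/2$.

We now define at most $2\kappa$ rooted subtrees, called *anchors*.

- For each formation, take its formation subtree at the position given by $x$.
- For each end $u$ of a leading edge, choose a root triangle containing $x_u$. Choose also a triangle containing $x_{u'}$ for the corresponding end $u'$ of every other edge of the bundle. Take the subtree they span.

By fact iii, every triangle in an anchor of the second kind meets some $[x_u,x_{u'}]$ or is the root. Its corridor from the root is therefore cheap. Thus all anchors satisfy the hypothesis of Lemma 3. Every piece has an anchor, because it contains a pinned vertex or an end of a cut edge.

Apply Lemma 3 separately to the anchors of each piece, and put $y_u=\Phi(x_u)$. No uncut edge becomes longer. Each formation moves by a deck transformation, so it still lifts the prescribed points. If a bundle has twist $\gamma$ and anchors $a,b$, give it the new twist
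$$\gamma'=g_a\gamma g_b^{-1}.$$
All its edge lengths are then unchanged. So $y$ is a lifted plan in which no edge is longer than in $\pi$.

It remains to enumerate the possible classes of $y$. After translating each piece, we may assume that its first root is a fixed reference lift of a triangle of $X$. The class is then determined by the following data.

1. For each piece, the first root, the sequence from Lemma 3, and the position of each anchor in that sequence. These determine all the triangles $g_aR_a$, and hence all lifted pins.
2. For each bundle, the corridor $\langle g_aR_a,\gamma'g_bR_b\rangle=\langle R_a,\gamma R_b\rangle$. It is cheap because the leading edge is shorter than $\sigma/2$. It determines $\gamma'$, because $\Gamma$ acts freely on triangles.

These data consist of $O(\kappa)$ choices from sets of size $M^{O(1)}$. Enumerate them, discarding those in which the corridors or the projected triangles do not match. Each remaining choice gives a class with a description of polynomial length. ■

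### B. Proof of Theorem 2

**Lemma 4:** Let $b\ge0$ and $\psi(x,y)=(\tilde d(x,y)-b)_+^2$. For any four points,
$$\psi(x',y)+\psi(x,y')-\psi(x,y)-\psi(x',y')\le 2\tilde d(x,x')^2+2\tilde d(y,y')^2 .$$

*Proof:* Let $\lambda(s)=(1-b/s)_+$ for $s>0$, and $\lambda(0)=0$. This function is nondecreasing, with values in $[0,1]$. Put $s_0=\tilde d(x,y)$ and
$$h(s)=(s-b)_+^2-\lambda(s_0)s^2 .$$
Then $h'(s)=2s(\lambda(s)-\lambda(s_0))$, and $h''\le2$ almost everywhere. Hence
$$0\le h(s)-h(s_0)\le(s-s_0)^2\qquad(s\ge0).$$

Write $\psi=h(\tilde d)+\lambda(s_0)\tilde d^{\,2}$. By the last display and the triangle inequality, the first term contributes at most $\tilde d(x,x')^2+\tilde d(y,y')^2$ to the left side of the lemma. By the quadrilateral inequality in fact i, so does the second. ∎

*One iteration.* Let $x^*$ be feasible with cost $c^*$, so that $c^*\le NT\ell$. Let $x$ be a lifted plan with $c(x)\le U$. Each robot stays within distance $U$ of its start. So $\tilde d(x_u,x_u^*)\le D$ for all $u$, and (2) gives $L_e(x)\le D$ for all $e$.

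For $\tau\in[0,1]$, let $x(\tau)$ move every vertex a fraction $\tau$ of the way along its geodesic to $x^*$. Let $x(i,\tau)$ do this for robot $i$ only. Convexity gives
$$F_W(x(\tau))\le(1-\tau)F_W(x)+\tau c^* .$$
A motion edge involves only one robot. Applying Lemma 4 to each link, with its twist applied to the second end, gives
$$\sum_{i=1}^N\big[F_W(x(i,\tau))-F_W(x)\big]\le F_W(x(\tau))-F_W(x)+4WmD^2\tau^2 .$$
So some robot can attain a value of at most
$$c^*+\Big(1-\frac\tau N\Big)\big(F_W(x)-c^*\big)+\frac{4WmD^2\tau^2}{N}. \tag{4}$$

*Induction.* Put $A_k=F_{k\theta}(x^k)$, so that $A_0\le c^*$. Suppose that (3) holds up to $k$. Then $A_k\le U$, and the estimates above apply to $x^k$.

Let $k_0=\varepsilon/(\theta mD^2)=72NU/\varepsilon$. An iteration raises $A_k$ by at most $\theta\,\Omega(x^k)\le\theta mD^2$. This proves (3) for $k+1$ when $k+1\le k_0$.

Otherwise $k\ge1$ and $\tau=3NU/(\varepsilon k)\le1$. Since $k\theta\,\Omega(x^k)\le U$,
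$$F_{(k+1)\theta}(x^k)-c^*\le\varepsilon+U/k .$$
Use (4) with $W=(k+1)\theta\le2k\theta$. By the choice of $\theta$, its last term is at most $U/k$. Line 5 adds an error of at most $U/k$. Therefore
$$A_{k+1}\le c^*+\varepsilon+\frac Uk-\frac{3U}k+\frac Uk+\frac Uk=c^*+\varepsilon .$$
This proves (3). In particular, line 7 never stops the procedure in a class with a feasible lifted plan.

In any class, a returned plan satisfies $\Omega\le U/(k_{\max}\theta)\le\varepsilon^2$, so it is $\varepsilon$-feasible.

*Running time.* The number of iterations is $O(mN(D/\varepsilon)^4)$. While the procedure runs, $c(x^k)\le U$.

The objective of robot $i$ involves distances between its own positions and to $O(m)$ fixed points: its start, its goal and the twisted positions of its neighbours. By (2), these points lie within distance $D$ of $s_i$. Let $S$ be a subtree spanned by triangles containing them. Cutting the geodesics from $s_i$ into parts of length at most $\ell$, facts iv and v show that $S$ has $O(mnD/\ell)$ triangles.

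Let $C$ be the intersection of $|S|$ with the closed ball of radius $D$ about $s_i$. It is convex and contains the fixed points. Projection onto $C$ does not increase the objective, so an optimal trajectory lies in $C$.

Each triangle meets $C$ in a set of diameter at most $2D$. Hence $O((D/\delta)^2)$ points per triangle approximate $C$ to within $\delta$. Rounding to these points changes the objective by $O(m\delta(1+WD))$. The accuracy of line 5 is therefore reached with $\ell/\delta$ polynomial in $M$ and $\ell/\varepsilon$. Distances in $|S|$ are computed by the funnel algorithm [11], and the best trajectory on the chosen points is a shortest path through $T+1$ layers. ■

### C. Proof of Theorem 4

In Multicolored Clique we are given a graph with $k$ color classes of $s$ vertices each, and seek a clique with one vertex of each color. The problem is NP-hard, and under ETH it has no $f(k)s^{o(k)}$ algorithm [7], [8, Ch. 14]. We first reduce it to planning in a polygon with curves attached, and then thicken the curves.

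*The environment.* Fix an integer $\Lambda\ge5$. Represent the $ks$ vertices by equally spaced *doors* on an arc of length $1/2$ of the unit circle, with each color consecutive. The least distance $\beta$ between doors satisfies $1/(4ks)\le\beta\le1/2$.

The *room* is a convex polygon inscribed in this circle. Its vertices include the doors, and it contains the disc of radius $0.9$ about the origin.

For each color, place a hub outside the circle. Join it to each door of that color by a polygonal curve of length $\Lambda$ outside the circle. The curves are disjoint except at their hubs. They can be drawn in one sector per color, with zigzags of polynomially many edges to equalize their lengths. Let $X_0$ be the union of the room and the curves.

*The robots.* Put $T=\Lambda+1$. A *master* stays at the origin, with speed limit $0$.

For each color, a *courier* with speed limit $1$ starts at the hub and ends at the origin. It is linked to the master with range $1$ at times $\Lambda$ and $\Lambda+1$. At time $\Lambda$, its position $x_i$ must therefore be a door of its color $i$, and any such door is possible.

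For each nonadjacent pair of doors $a,b$, of colors $i\neq j$, put
$$y_0=-\frac a2,\quad z_0=-\frac b2,\quad h=\frac{|a-b|}2,\quad e=\frac{a-b}{|a-b|},\quad \eta=\frac{\beta^2}{18}.$$
Then $z_0-y_0=he$ and $a\cdot e=-b\cdot e=h$, with $\beta/2\le h\le1/4$.

Add two stationary *beacons*, with speed limit $0$, at
$$p=y_0-\frac{a+e}8,\qquad q=z_0-\frac{b-e}8 .$$
Add two *helpers* with speed limit $1$, which start and end at the origin. Beacons and helpers are linked to the master with range $1$ at all times. At time $\Lambda$, further links constrain the positions $y,z$ of the helpers:
$$\begin{aligned}&d(y,x_i)\le\tfrac32,\qquad d(y,p)\le|y_0-p|,\\ &d(z,x_j)\le\tfrac32,\qquad d(z,q)\le|z_0-q|,\qquad d(y,z)\le h-\eta/4 .\end{aligned} \tag{5}$$
Distances within the room are Euclidean, and all distances are at least Euclidean.

*The constraints (5) exclude $(x_i,x_j)=(a,b)$.* For this pair, the first line gives
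$$(y-y_0)\cdot a\ge0,\qquad (y-y_0)\cdot(a+e)\le0 .$$
Hence $(y-y_0)\cdot e\le0$. Symmetrically, $(z-z_0)\cdot e\ge0$. So $d(y,z)\ge(z-y)\cdot e\ge h$, contrary to (5).

*They allow every other pair of doors of colors $i,j$.* By symmetry, assume $x_i\ne a$. Take $z=z_0$ and $y=y_0+\eta(e-2a)$. The constraints from $z$ to $x_j$ and to $q$ hold. We have $|y-y_0|\le3\eta=\beta^2/6$, and
$$|x_i-y_0|^2=\tfrac94-\tfrac12|x_i-a|^2\le\big(\tfrac32-\tfrac{\beta^2}6\big)^2 .$$
So $|y-x_i|\le3/2$. Using $\eta\le1/72$ and $9\eta\le h/2$, we also get
$$|y-p|^2\le|y_0-p|^2-\eta/4+9\eta^2\le|y_0-p|^2,$$
$$|y-z|^2\le h^2-\eta h+9\eta^2\le(h-\eta/4)^2 .$$
Thus a multicolored clique gives a feasible plan.

*Robustness.* Consider a $\delta$-feasible plan in $X_0$. At time $\Lambda$, the master and the beacons are within $O(\delta)$ of their nominal positions. Each courier is within $O(\delta)$ of a door of its color. The constants depend only on $\Lambda$. If two of these doors are nonadjacent, the linear inequalities above give $d(y,z)\ge h-O(\delta)$. Take $\delta$ to be a sufficiently small constant multiple of $\eta$. Then every $\delta$-feasible plan yields a clique.

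Thicken the curves into narrow corridors and round the coordinates to rationals. Inverse-polynomial width and precision give a polygon with holes $X$, with $\sigma\ge2\Lambda-1$. They also give maps in both directions between $X$ and $X_0$ that match the pins and change distances by at most $\delta/4$.

Raise each bound to a rational number by an amount between $\delta/4$ and $\delta/2$, and set $\varepsilon=\delta/4$. A clique now gives a feasible plan in $X$. An $\varepsilon$-feasible plan in $X$ gives a $\delta$-feasible plan in $X_0$, and hence a clique. Both $M$ and $1/\varepsilon$ are polynomial in $ks$, with a fixed exponent.

*Part (a).* Assumption 2 holds with $\ell=2$. The links to the master form strips of short quadrilaterals attached along its trajectory. The earlier motion edges of the couriers are pendant paths. Every other link forms a short triangle with the master. Filling these quadrilaterals and triangles makes $K$ simply connected, so $K$ is one piece.

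The formations are the $k$ starts of the couriers, the remaining starts together, and all the goals together. Thus $\kappa=k+2$, and (a) follows.

*Part (b).* Make every link permanent, with range $\Lambda+3$ at the times when it was absent. The plan constructed from a clique still satisfies all constraints, so the reduction remains valid. The mission is now a connected team with $r+v\le\Lambda+5$ and $\sigma\ge2\Lambda-1$. For a sufficiently large constant $\Lambda$, we have $r+v<(\tfrac12+\alpha)\sigma$. ■
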